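# MEMBERSHIP FOR MARGINAL INDEPENDENCIES UNDER ADDITIONAL AXIOMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the three axioms of marginal independence, membership is decidable in polynomial time and derivations have linear length. One further axiom, valid for Gaussian distributions, is shown to make membership PSPACE-complete and some shortest derivations exponentially long. All extensions by Horn axioms in at most four set variables are classified. There are 23 of them: 15 are polynomial, 4 are coNP-complete and 4 are PSPACE-complete.

## 1. INTRODUCTION

Marginal independence is completely axiomatized by symmetry, decomposition and mixing [GPP]. Paz [P] gave a polynomial algorithm for membership in the closure under these axioms, and noted that a member with $n$ elements has a derivation of length $O(n)$. Restricted classes of distributions obey further axioms. Gaussian distributions, for example, obey *composition*, $(x,a)\ \&\ (x,b)\to(x,ab)$.

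Paz's argument starts from the fact that derivations survive the deletion of elements. This remains true when further Horn axioms on disjoint sets are added, so one may ask how far his two conclusions extend.

We show that they extend, with polynomial bounds, to all axioms in three set variables. On the other hand, adding the single axiom

$$(a,b)\ \&\ (a,c)\ \&\ (x,a)\ \&\ (x,bc)\ \to\ (x,abc), \tag{$*$}$$

which is a weakening of composition, makes membership PSPACE-complete and forces derivations of length $2^{\Omega(n)}$. No finite set of axioms takes the problem beyond PSPACE. We also determine the complexity of every extension by axioms in at most four set variables, and show unconditionally which of them have derivations of polynomial length.

The closest earlier lower bounds use richer statements. Matúš [M2] constructed exponentially long inferences among conditional statements. Implication is coNP-complete for stable conditional independence [NVG], and PSPACE-complete for marginal statements combined with inclusion dependencies [HKL]. Here the statements are exactly those of [P].

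We use the description of models by connected sets, which is due to Matúš [M1] (see also [PS]). The axioms called C, W, F and H₀ below are analogues of triviality conditions in stability theory [G].

## 2. THE PROBLEM

A *statement* is a pair $(U,V)$ of disjoint subsets of a finite set of elements. It is *trivial* if a side is empty. Juxtaposition denotes union. The following axioms are always present.

1. Symmetry: $(x,y)\to(y,x)$.
2. Decomposition: $(x,yz)\to(x,y)$.
3. Mixing: $(x,y)\ \&\ (xy,z)\to(x,yz)$.

In general an *axiom* has finitely many premises and one conclusion, each a pair of disjoint sets of *letters* (set variables). An *instance* replaces the letters by pairwise disjoint sets. It is *proper* if none of these sets is empty. A *system* $\mathcal A$ is a set of axioms added to 1–3.

A *chain* from $\Sigma$ is a sequence of statements, each of which is trivial, belongs to $\Sigma$, or follows from earlier ones by an instance of an axiom. The statements occurring in chains form $\mathbf{cl}_{\mathcal A}(\Sigma)$. For fixed $\mathcal A$, the *membership problem* is to decide, given $\Sigma$ and $T$, whether $T\in\mathbf{cl}_{\mathcal A}(\Sigma)$. The number of elements is denoted by $n$.

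Systems are *equivalent* if they always give the same closure. If a system implies an axiom, then treating the letters as elements gives one fixed chain which serves for all its instances. Hence passing between equivalent finite systems changes the length of a shortest chain by at most a constant factor.

### Notation and Definitions

- $E(d)$ is the set of elements of the statement $d$.
- A *reduction* of $d$ is obtained by deleting elements. It is *proper* if at least one is deleted.
- A set $S$ *crosses* $(U,V)$ if $S\subseteq UV$ and $S$ meets both sides. A set of statements *splits* $S$ if $S$ crosses one of its members.
- A *model* $M$ is a set of statements that contains the trivial ones and is closed under 1–3.
- A nonempty set is *connected* in $M$ if $M$ does not split it.
- A statement is *critical* in $M$ if it lies outside $M$ while all its proper reductions lie in $M$. Every statement outside $M$ has a critical reduction.
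- $M[S]$ is the set of members of $M$ that $S$ does not cross.

Two facts are taken from [P, Lemmas 2 and 3]. The first holds in every system, because deleting elements from an instance leaves an instance.

**Reduction.** Deleting a set of elements throughout a chain from $\Sigma$ gives a chain from the correspondingly reduced $\Sigma$.

**Exchange.** Axioms 1–3 imply $(ap,bq)\ \&\ (a,p)\ \&\ (b,q)\to(aq,bp)$.

**Lemma 1:** Let $M$ be a model.

(a) If $d$ is nontrivial and all its proper reductions are in $M$, then $d\in M$ iff $M$ splits $E(d)$.

(b) A statement is in $M$ iff no connected set crosses it.

(c) Two intersecting connected sets have a connected union. Thus every set is partitioned into *components*, its maximal connected subsets.

(d) Let $d$ be critical, and call the components of its two sides its *pieces*. Every connected proper subset of $E(d)$ lies in a piece. Every *grouping* of the pieces into two nonempty sides is critical.

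(e) $M[S]$ is a model for every $S$.

**Proof:** (a) If $d\in M$, then $M$ splits $E(d)$. Conversely, if $M$ splits $E(d)$, it contains a nontrivial $(ap,bq)$ with $d=(aq,bp)$. Both $(a,p)$ and $(q,b)$ are proper reductions of $d$, so Exchange applies.

(b) A connected set crosses no member of $M$. If $d\notin M$ and $e$ is a critical reduction of $d$, then $E(e)$ is connected by (a) and crosses $d$.

(c) If the union lies within the elements of a member of $M$, each of the two sets lies on one side. As they intersect, it is the same side.

(d) A proper subset of $E(d)$ that crosses $d$ crosses a proper reduction of $d$, and so is not connected. This gives the first claim. Hence $E(d)$ is the only connected set crossing a given grouping, and (b) gives the second.

(e) Only mixing needs checking. If $S$ crosses $(x,yz)$, it crosses $(xy,z)$ when it meets $z$, and $(x,y)$ otherwise. □

## 3. THE AXIOM SYSTEMS

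Call an axiom *elementary* if its conclusion contains all its letters, all proper reductions of the conclusion (by deleting letters) are among the premises, and the conclusion does not follow from the premises by 1–3.

**Lemma 2:** (a) An axiom in $k$ letters is equivalent to a finite set of elementary axioms in at most $k$ letters.

(b) Suppose an instance of an elementary axiom has its premises in a model $M$ and its conclusion outside $M$. Then deleting elements gives a proper instance with premises in $M$ and a critical conclusion.

**Proof:** (a) Let the axiom be $\Pi\to d$. For each reduction $e$ of $d$, form an axiom with conclusion $e$. Its premises are the proper reductions of $e$ and the members of $\Pi$ reduced to $E(e)$. It follows from the given axiom by making the other letters empty, and it is either elementary or a consequence of 1–3. Conversely, these axioms derive every $e$ from $\Pi$, by induction on $|E(e)|$.

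(b) Delete elements until the conclusion is critical. If a letter were empty, the conclusion would equal a premise. □

The table below defines ten elementary axioms. The premises of each are the proper reductions of its conclusion together with the *side premises* shown. The last column is explained after Lemma 3.

| Axiom | Conclusion | Side premises | Admissible tuples |
|---|---|---|---|
| O | $(x,a)$ | none | none |
| C | $(x,ab)$ | none | two singletons |
| W | $(x,ab)$ | $(a,b)$ | two sets |
| B | $(xy,ab)$ | none | two sets, at least one a singleton; or three singletons |
| J | $(x,abc)$ | $(a,bc)$ | two sets; or three singletons |
| F | $(x,abc)$ | $(a,bc),(b,c)$ | two or three sets |
| H₀ | $(x,abc)$ | none | two 0-solid sets; or three singletons |
| H₁ | $(x,abc)$ | $(a,b)$ | two 1-solid sets; or three singletons |
| H₂ | $(x,abc)$ | $(a,b),(a,c)$ | two 2-solid sets; or three singletons |
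| H₃ | $(x,abc)$ | $(a,b),(a,c),(b,c)$ | two or three 3-solid sets |

Axiom C is composition. Axiom $(*)$ is equivalent to {H₂, W}. Indeed, it implies H₂, and it becomes W when $c$ is empty. Conversely, from its premises W gives $(x,ab)$ and $(x,ac)$, and then H₂ applies.

**Lemma 3:** Every elementary axiom in at most four letters is equivalent to one of these ten.

**Proof:** Let $K$ be the model on the letters generated by the premises. The conclusion $d$ is critical in $K$. By Lemma 1(d), the connected sets of $K$ are $E(d)$ and the connected subsets of the pieces. So $K$ is determined by the models it induces on the pieces. By Lemma 1(a,d), regrouping the pieces gives an equivalent axiom.

A piece of one or two letters carries only one possible model. The model on a piece of three letters is determined, up to renaming, by its number $j$ of independent pairs. The possible piece sizes

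$$1{+}1,\quad 1{+}2,\quad 1{+}1{+}1,\quad 2{+}2,\quad 1{+}1{+}2,\quad 1{+}1{+}1{+}1,\quad 1{+}3$$

give O, C, W, B, J, F and $\mathrm H_j$ respectively. □

Fix a model $M$. A *$j$-cut* of a set is a partition into three nonempty sets $a,b,c$ for which the side premises of $\mathrm H_j$ are in $M$. A set is *$j$-solid* if it is connected and has no $j$-cut. The following facts are immediate.

- For $j<3$, a $j$-solid set is $(j+1)$-solid.
- The 0-solid sets are the connected sets with at most two elements.
- A nonempty set is 1-solid iff all its two-element subsets are connected.
- A *star*, meaning a set in which some element forms a connected pair with every other element, is 2-solid. The reason is that in a 2-cut no connected pair joins $a$ to $bc$.

A *tuple* is a family of at least two pairwise disjoint connected sets. It is *admissible* for an axiom if it has the form given in the table. It is admissible for a set of these axioms if it is admissible for each.

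**Lemma 4:** Let $\alpha$ be one of the ten axioms.

(a) No grouping of a tuple admissible for $\alpha$ is the conclusion of a proper instance of $\alpha$ with premises in $M$.

(b) $M$ is closed under $\alpha$ iff the pieces of every critical statement form a tuple admissible for $\alpha$.

**Proof:** (a) For O there is nothing to prove. For C and B a side has too few elements, and three singletons are too few for any axiom in four letters. If the tuple has two sets, both sides are connected, which excludes the side premises of W and J. If both sets are $j$-solid, those of $\mathrm H_j$ are excluded.

For F and H₃, a side is a union of at most two sets of the tuple. Under the side premises of F, a connected subset of $abc$ lies within one of $a,b,c$. Under those of H₃, the same holds for a 3-solid subset: meeting exactly two of them would split it, and meeting all three would give a 3-cut. In both cases a letter would be empty.

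(b) Sufficiency follows from (a) and Lemma 2(b). For necessity, let $M$ be closed under $\alpha$. All groupings of the pieces are critical, so none is the conclusion of a proper instance whose side premises are in $M$.

This settles O, C and W, and also B when there are two pieces. Placing one piece alone on a side shows that under $\mathrm H_j$ every piece is $j$-solid. Four or more pieces could be distributed among $x,a,b,c$, which excludes them under F and H₃.

Finally, suppose there are at least three pieces and at least four elements. Take the two smallest pieces as $x$ and $a$. At least two elements remain, and we divide them into nonempty sets $b,c$. Then $(a,bc)\in M$. So the grouping $(x,abc)$ violates J, H₀, H₁ and H₂, and the grouping $(xa,bc)$ violates B. □

**Lemma 5:** Let $\mathcal A$ be a subset of the ten axioms, let the model $M$ be closed under $\mathcal A$, and let $S$ be the union of an admissible tuple.

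(a) $M[S]$ is closed under $\mathcal A$.

(b) If $M=\mathbf{cl}_{\mathcal A}(\Sigma)$, then $S$ is connected iff $\Sigma$ does not split it.

**Proof:** (a) Otherwise Lemma 2(b) gives a proper instance with premises in $M[S]$ and a conclusion $d$ that is critical in $M[S]$. Since $d\in M$, the set $S$ crosses $d$. It crosses no proper reduction of $d$, so $S=E(d)$. The sets of the tuple are connected in $M$ and do not cross $d$. Thus $d$ is a grouping of the tuple, contrary to Lemma 4(a).

(b) If $\Sigma$ does not split $S$, then $\Sigma\subseteq M[S]$, and (a) gives $M=M[S]$. The converse is clear. □

In particular, when O $\notin\mathcal A$, a two-element set is connected in the closure iff $\Sigma$ does not split it.

**Theorem 6:** Up to equivalence there are exactly 23 systems whose axioms each have at most four letters. They are

- $\emptyset$, {O}, {C}, {F} and {H₃};
- the unions of a subset of {W, B} with one of {J}, {J, H₃}, {H₂}, {H₁}, {H₀}, where the first two choices coincide when W is present.

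Those obtainable with at most three letters are $\emptyset$, {O}, {C} and {W}.

**Proof:** By Lemmas 2 and 3 it suffices to consider subsets of the ten axioms. Lemma 4(b) and the table give

- O ⇒ C, and C ⇒ each of W, B, H₀;
- H₀ ⇒ H₁ ⇒ H₂ ⇒ H₃ ⇒ F;
- each of W, B, H₂ ⇒ J, and J ⇒ F.

Also W ⇒ H₃, because under W a set with a 3-cut is split. These implications leave the $5+18$ systems listed.

To see that they are distinct, let $K_\alpha$ be the model generated by the premises of $\alpha$. It violates $\alpha$. We check by Lemma 4(b) that it satisfies every axiom from which the arrows above do not lead to $\alpha$.

- For $\alpha$ = O and $\alpha$ = C it satisfies everything except O, and everything except O and C, respectively.
- For $\alpha$ = W or B it satisfies everything except O, C and $\alpha$.
- For $\alpha$ = J it satisfies F and H₃. For $\alpha$ = F there is nothing to check.
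- For $\alpha=\mathrm H_j$, a critical statement either has the pieces $x$ and $abc$, or lies within $abc$. The set $abc$ is $i$-solid for $i>j$, and three singleton pieces occur only if $j=3$. So the model satisfies B, J, F and $\mathrm H_i$ for $i>j$, and also W if $j\le2$.

Thus a subset of the ten axioms implies $\alpha$ only through the arrows. The last assertion follows from the proof of Lemma 3. □

## 4. THE ALGORITHM

Six of the 23 systems imply H₀, and the empty system is treated in [P]. Eight more are given by the nonempty subsets $\mathcal A$ of {F, J, W, B, H₃}. We treat these eight first. Each of them implies F.

Let $M=\mathbf{cl}_{\mathcal A}(\Sigma)$. Put $p=3$ if H₃ $\in\mathcal A$, and $p=2$ otherwise. A coloring of a set by $\mathbb Z_p$ is *separating* if any two color classes form a statement of $M$. A nonempty set is *rigid* if all its separating colorings are constant.

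Thus rigid means connected when $p=2$, and 3-solid when $p=3$. The pieces of a critical statement are rigid by Lemma 4(b). Whether a tuple of rigid sets is admissible depends only on the sizes of the sets.

**Member($\Sigma,T$):**

1. Partition $E(T)$ into singleton *blocks*.

2. List the *candidates*. A candidate consists of two or three sets taken from distinct blocks, each a whole block or a singleton. Their sizes must be admissible, and their union must not be split by $\Sigma$.

3. Give each block an unknown in $\mathbb Z_p$. For each candidate, require that the blocks it meets do not receive exactly two distinct values. This condition is linear: it reads $t_1+t_2+t_3=0$ for three blocks when $p=3$, and it says that the values are equal in the other cases. Call a family of blocks *locked* if the equations of the candidates inside its union have only constant solutions on the family.

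4. If some family of at least two blocks is locked, merge it into one block and return to Step 2.

5. Answer Yes iff $T$ is crossed neither by a block nor by the union of a candidate.

**Lemma 7:** For these eight systems the algorithm is correct and runs in polynomial time.

**Proof:** To perform Step 4, solve the equations for the family of all blocks. If there is a nonconstant solution, every locked family lies in one of its value classes, so we recurse on those classes. This takes $O(n)$ linear systems. There are $O(n^3)$ candidates and fewer than $n$ merges, so the time is polynomial.

We show by induction that all blocks are rigid. While they are, the union of each candidate is connected by Lemma 5(b). A separating coloring of the union of a locked family is constant on each block, and it gives no connected set exactly two colors. It therefore solves the equations and is constant. So the merged block is rigid. It also follows that the answer No is always correct.

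*Claim.* Let $(U,V)$ be critical. Suppose that each piece lies in a block and that no block meets both sides. Then some candidate meets exactly the blocks met by $UV$.

If three blocks are met, there are three pieces. If these are singletons, take them. Otherwise $\mathcal A\subseteq$ {F, H₃}, and we take the three blocks. If two blocks are met, take those blocks, with one exception: when B $\in\mathcal A$, one of $U,V$ is a singleton, and we use it in place of its block. In every case the sizes are admissible. The union consists of the connected set $UV$ and blocks meeting it, so it is connected and $\Sigma$ does not split it. This proves the Claim.

At Step 5, every rigid subset of $E(T)$ lies in a block. Otherwise take a minimal counterexample $S$. The family of blocks meeting $S$ is not locked, so a nonconstant solution colors $S$. This coloring is not separating. Hence two color classes form a statement outside $M$, and we take a critical reduction of it. Its pieces are rigid proper subsets of $S$, and so lie in blocks. The Claim gives a candidate whose blocks receive exactly two values, a contradiction.

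Finally, suppose that $T\notin M$ and no block crosses $T$. The Claim applies to a critical reduction of $T$, and gives a candidate whose union crosses $T$. □

**Lemma 8:** In these eight systems every $T\in M$ has a chain of length polynomial in $n$.

**Proof:** By Reduction, a member of $M$ with boundedly many elements has a chain of bounded length.

Take the two sides of $T$ as *nodes*. Divide each nonrigid node into two or three children, the classes of a nonconstant separating coloring, and continue recursively. This gives $O(n)$ nodes. We also count $\emptyset$ as a node.

Call disjoint sets $X,Y,Z$ a *free triple* if $(X,YZ)$, $(Y,XZ)$ and $(Z,XY)$ are in $M$. By mixing, all three follow from $(X,Y)$ and $(XY,Z)$. We derive all $O(n^3)$ free triples of nodes in increasing order of $|X|^2+|Y|^2+|Z|^2$. The two sides of $T$, with $\emptyset$, form one of them.

Suppose one of the nodes, say $Z$, has children, and let $a,b$ be two of them. Any three of $X,Y,a,b$ form an earlier free triple. Axiom F gives $(X,Yab)$, and mixing gives $(XY,ab)$. If there is a third child, then H₃ $\in\mathcal A$, and we repeat this for the other two pairs of children and apply H₃. Either way we obtain $(XY,Z)$, and hence the triple, in boundedly many steps.

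Suppose now that each of $X,Y,Z$ is rigid or empty. We use a consequence of Lemma 5(b): if the union of an admissible tuple is not connected, then some grouping of the tuple is a reduction of a member of $\Sigma$.

We first derive the pairs, say $(X,Y)$. If B $\notin\mathcal A$, the consequence just stated gives it directly. If B $\in\mathcal A$, it gives $(u,Y)$ and $(X,v)$ for all $u\in X$ and $v\in Y$, and hence all reductions of $(X,Y)$ with a singleton side. Halving both sides with B then derives $(X,Y)$ by a tree of bounded branching and depth $O(\log n)$.

It remains to derive the triple when all three sets are nonempty. If $\mathcal A\subseteq$ {F, H₃}, it is admissible, so we obtain one grouping, which suffices with the pairs. Otherwise J is available. Writing $Z=bc$, it reduces the triple to the triples $X,Y,b$ and $X,Y,c$ and to known pairs. The same step applies to subsets of $X,Y,Z$. Halving reaches three singletons at depth $O(\log n)$. □

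**Theorem 9:** For each of the 15 systems in Theorem 6 that imply H₀ or do not imply H₂, membership is decidable in polynomial time and every member has a chain of polynomial length.

**Proof:** By [P] and Lemmas 7 and 8, only the six systems implying H₀ remain. There a critical statement has at most four elements. So it suffices to test the $O(n^4)$ reductions of $T$ with at most four elements. By Reduction, each test is a closure computation on those elements.

A statement with a side of size $s\ge3$ follows by H₀ from three reductions in which that side has size at most $4s/5$. Repeating this gives a derivation tree of bounded branching and depth $O(\log n)$, whose leaves have at most four elements. □

## 5. THE COMPLEXITY OF THE REMAINING SYSTEMS

Eight systems remain: H₁ or H₂, together with a subset of {W, B}. We begin with an upper bound for any number of letters.

**Lemma 10:** For every finite system, membership is in PSPACE.

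**Proof:** By Lemma 2 we may assume the axioms are elementary. We claim that a nontrivial $T$ is in the closure $M$ iff both of the following hold.

(i) Every statement obtained by deleting one element from $T$ is in $M$.

(ii) Either $\Sigma$ splits $E(T)$, or some proper instance of an added axiom has a conclusion with element set $E(T)$ and has all its premises in $M$.

Sufficiency is Lemma 1(a). For necessity, (i) is clear. Reduce a chain for $T$ to $E(T)$, and take its first nontrivial statement containing all of $E(T)$. This statement cannot come from 1–3 or from an improper instance, since each of these needs an earlier such statement. So (ii) holds.

Every nontrivial premise of an elementary axiom omits a letter, by Lemma 1(a). Hence all the recursive tests in (i) and (ii) concern fewer elements. The recursion has depth at most $n$ and uses polynomial space at each level. □

The next lemma allows us to assume W in the lower bounds. Let $\Sigma^+$ be $\Sigma$ together with $(u,vw)$ for all distinct elements $u,v,w$ whose three pairs are split by $\Sigma$.

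**Lemma 11:** If $\mathcal A$ is one of the eight remaining systems, then $\mathbf{cl}_{\mathcal A}(\Sigma^+)=\mathbf{cl}_{\mathcal A\cup\{\mathrm W\}}(\Sigma)$. A chain for the left side gives a chain for the right side that is longer by at most a constant factor.

**Proof:** Each added statement follows from $\Sigma$ by W in boundedly many steps. This gives one inclusion and the assertion on chains. It also shows, by Lemma 5(b), that a pair split by the left side is split by $\Sigma$.

Consequently no critical statement of the left side has three singleton pieces. Since $\mathcal A$ implies J, every critical statement has two pieces. By Lemma 4(b), the left side is closed under W. □

### The systems with H₁

**Theorem 12:** For H₁ together with any subset of {W, B}, membership is coNP-complete. For infinitely many $n$, there are inputs of size polynomial in $n$ whose target is derivable but needs a chain of length $2^{\Omega(n)}$.

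**Proof:** Let $M$ be the closure. By Lemmas 4(b) and 5(b), $T\notin M$ iff some admissible tuple has a union that crosses $T$ and is not split by $\Sigma$. A nonempty set is 1-solid iff $\Sigma$ splits none of its pairs. So such a tuple can be checked in polynomial time, and the problem is in coNP.

For the lower bounds we assume W, by Lemma 11. Let $\varphi$ be a formula in conjunctive normal form on $m\ge1$ variables. The elements are its $2m$ literals, forming a set $L$, and one more element $z$. Let $\Sigma$ contain $(\ell,\neg\ell)$ for each literal $\ell$, and $(z,L-K)$ for each clause $K$. Put $T=(z,L)$.

Identify an assignment with its set $Y$ of true literals. This set is 1-solid, so $\{z\},Y$ is an admissible tuple. If $Y$ satisfies $\varphi$, then $\Sigma$ does not split $zY$, and $T\notin M$.

Conversely, suppose $T\notin M$, and let $(z,Y)$ be a critical reduction. Then $Y$ is 1-solid, so it contains no complementary literals. Also $zY$ is connected, so $Y$ meets every clause. Thus $T\in M$ iff $\varphi$ is unsatisfiable, which proves coNP-hardness.

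Now take a chain for $T$. If a statement $d$ in it has $z$ on one side and the set $V$ as its other side, assign it the clause $K(d)=L-V$. If $z\notin E(d)$, assign it a tautology. An assignment $Y$ is connected in $M$, so $zY$ crosses $d$ iff $Y$ falsifies $K(d)$.

By Lemma 5(a), $M[zY]$ is closed under all the axioms. Therefore each $K(d)$ is a tautology, a clause of $\varphi$, or a logical consequence of boundedly many earlier clauses. The last clause is empty.

A minimally unsatisfiable set of $k$ clauses has fewer than $k$ variables [AL]. Suppose a nontautological clause $K$ follows from boundedly many clauses. Set the literals of $K$ to false, refute a minimally unsatisfiable subset of the resulting clauses, and restore the literals. This derives a subclause of $K$ in boundedly many resolution steps. Hence a chain of length $t$ gives a resolution refutation of length $O(t)$.

By [U], for infinitely many $m$ there are unsatisfiable formulas with $m$ variables and $O(m)$ clauses whose resolution refutations all have length $2^{\Omega(m)}$. Since $n=2m+1$, the bound follows. □

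### The systems with H₂

Let $\mathcal A$ be {H₂, W} or {H₂, W, B}. Then $(*)$ is available, and a singleton together with a disjoint 2-solid set is admissible. Consider a quantified formula

$$\Phi=\forall p_1\exists q_1\cdots\forall p_m\exists q_m\ \varphi,$$

where $\varphi$ is a nonempty conjunction of nonempty clauses. Deciding the truth of such formulas is PSPACE-complete [SM].

Put $r=m+1$. The elements are the set $L$ of all literals, the *hubs* $h_1,\dots,h_r$, and disjoint sets $Z_0,\dots,Z_r$. Each $z\in Z_i$ with $i\ge1$ carries a family $\mathcal R(z)$ of subsets of $L$.

- $Z_0=\{z_0\}$.
- For $1\le i\le m$, the set $Z_i$ has one element $z$ for each $\ell\in\{p_i,\neg p_i\}$, with $\mathcal R(z)=\{\{\ell,q_i\},\{\ell,\neg q_i\}\}$.
- $Z_r$ has one element $z$ for each clause, with $\mathcal R(z)=\{\emptyset\}$.

Give $Z_i$ and $h_i$ the *level* $i$, and give the literals level $r+1$. Let $D_i$ be the set of elements of level greater than $i$. Thus $D_r=L$, and $D_i=Z_{i+1}\cup\{h_{i+1}\}\cup D_{i+1}$ for $i<r$.

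The target is $T=(z_0,D_0)$. The set $\Sigma$ consists of the following statements.

(S1) $\big(z,\ \{h_i\}\cup R\cup(Z_i-z)\big)$, for $1\le i\le r$, $z\in Z_i$ and $R\in\mathcal R(z)$.

(S2) $(z,Z_{i+1})$ and $\big(z,\ \{h_{i+1}\}\cup D_{i+1}\big)$, for $0\le i<r$ and $z\in Z_i$.

(S3) $(z,L-\ell)$, for $z\in Z_r$ and each literal $\ell$ in the clause of $z$.

Let $M=\mathbf{cl}_{\mathcal A}(\Sigma)$. A set can cross one of these statements only if it contains the left element $z$ and contains nothing of lower level. Inspection then gives two facts.

(F1) $\Sigma$ splits no pair of literals, and no pair $\{h_i,v\}$ with $v\in D_i$. These pairs are therefore connected in $M$.

(F2) $\Sigma$ splits no set consisting of one element of $Z_i$, a nonempty subset of $Z_{i+1}$, the hub $h_{i+1}$, and a subset of $D_{i+1}$.

For $z\in Z_i$ with $i\ge1$, and for $\rho\subseteq L$, put

$$Y(z,\rho)=\{z,h_i\}\cup(D_i-\rho).$$

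**Lemma 13:** Let $M'\subseteq M$ be a model. If $(z,D_i-\rho-R)\notin M'$ for every $R\in\mathcal R(z)$, then $Y(z,\rho)$ is 2-solid in $M'$.

**Proof:** Otherwise $Y(z,\rho)$ has a partition $a,b,c$ with $a$ and $bc$ nonempty and with $(a,b),(a,c)\in M'$. Allowing $c$ to be empty covers the case of a set that is not connected.

By (F1), the set $G=\{h_i\}\cup(D_i-\rho)$ is a star. No connected pair joins $a$ to $bc$, so one of these two sets is $G$ and the other is $\{z\}$. In either case $G$ is a disjoint union $G_1G_2$, with $h_i\in G_1$ and $(z,G_1),(z,G_2)\in M'$.

The set $G_1$ is also a star, so $\{z\},G_1$ is admissible in $M$. Its union is not connected in $M$. By Lemma 5(b), $\Sigma$ splits it, and only a statement (S1) can do so. Hence $G_1\subseteq\{h_i\}\cup R$ for some $R\in\mathcal R(z)$. Then $G_2\supseteq D_i-\rho-R$, contrary to the hypothesis. □

**Lemma 14:** Let $\rho\subseteq L$.

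(a) For $z\in Z_r$, we have $(z,D_r-\rho)\in M$ iff $\rho$ meets the clause of $z$.

(b) For $i<r$ and $z\in Z_i$, we have $(z,D_i-\rho)\in M$ iff for every $z'\in Z_{i+1}$ there is an $R\in\mathcal R(z')$ with $(z',D_{i+1}-\rho-R)\in M$.

**Proof:** (a) If $\rho$ meets the clause, use (S3). Otherwise $L-\rho$ contains the clause and is a star, and $\Sigma$ does not split $\{z\}\cup(L-\rho)$. By Lemma 5(b), this set is connected.

(b) Suppose the condition holds. Start with $G=\{h_{i+1}\}\cup(D_{i+1}-\rho)$, so that $(z,G)\in M$ by (S2). We add the elements $z'\in Z_{i+1}$ to $G$ one at a time. Take $R$ as in the condition, and apply $(*)$ with

$$x=\{z\},\qquad a=\{z'\},\qquad b=D_{i+1}-\rho-R,\qquad c=G-b.$$

Here $(a,b)$ holds by the choice of $R$, and $(a,c)$ by (S1). Also $(x,a)$ holds by (S2), and $(x,bc)=(z,G)$ is already known. So $(z,G\cup\{z'\})\in M$. At the end $G=D_i-\rho$.

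Suppose the condition fails for some $z'$. Then $Y(z',\rho)$ is 2-solid by Lemma 13. By (F2) and Lemma 5(b), the set $\{z\}\cup Y(z',\rho)$ is connected. It crosses $(z,D_i-\rho)$. □

**Theorem 15:** For H₂ together with any subset of {W, B}, and in particular for the single axiom $(*)$, membership is PSPACE-complete. For every $m\ge1$ there is an input with $n=6m+2$ elements, of size polynomial in $n$, whose target is derivable but needs a chain of length $\Omega(2^m)$.

**Proof:** The upper bound is Lemma 10, and by Lemma 11 we may assume W. Unfolding Lemma 14 shows that $T\in M$ iff

$$\forall z_1\in Z_1\ \exists R_1\in\mathcal R(z_1)\ \cdots\ \forall z_m\in Z_m\ \exists R_m\in\mathcal R(z_m):\quad R_1\cup\dots\cup R_m\text{ meets every clause.}$$

This says exactly that $\Phi$ is true, and proves PSPACE-hardness.

For the length bound, omit the variables $q_i$. Let $\mathcal R(z)=\{\{\ell\}\}$ for the element $z$ corresponding to $\ell\in\{p_i,\neg p_i\}$, and take the $m$ clauses $p_i\vee\neg p_i$. There are now $6m+2$ elements. The proofs of Lemmas 13 and 14 apply unchanged, and show that $T\in M$. Fix a chain for $T$.

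Let $\alpha=\{\ell_1,\dots,\ell_m\}$ be an assignment, with $\ell_i\in\{p_i,\neg p_i\}$. Let $z_i\in Z_i$ correspond to $\ell_i$, and put $\rho_i=\{\ell_1,\dots,\ell_i\}$ and $X_\alpha=D_m-\alpha$. Define

$$S_i=\{z_i\}\cup Y(z_{i+1},\rho_i)\quad(0\le i<m),\qquad S_m=\{z_m\}\cup X_\alpha .$$

Let $M'=M[S_0]\cdots[S_m]$. It is a model by Lemma 1(e), and it contains $\Sigma$ by (F2). Each $S_i$ crosses $(z_i,D_i-\rho_i)$. Hence $T\notin M'$, and by Lemma 13 each $Y(z_{i+1},\rho_i)$ with $i<m$ is 2-solid in $M'$.

Let $d_\alpha$ be the first statement of the chain outside $M'$. It must come from an axiom of $\mathcal A$. By Lemma 2(b), that step reduces to a proper instance with premises in $M'$ and a conclusion $e$ critical in $M'$. Since $e\in M$, some $S_i$ crosses $e$, and criticality gives $E(e)=S_i$.

If $i<m$, Lemma 1(d) puts $Y(z_{i+1},\rho_i)$ on one side of $e$. Then $e$ is a grouping of a tuple admissible in $M'$, contrary to Lemma 4(a). Therefore $S_m$ crosses $d_\alpha$.

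The set $X_\alpha$ is connected in $M$. Indeed, for each $z\in Z_r$, the union of $\{z\}$ with the star $\{h_r\}\cup(L-\alpha)$ is not split by $\Sigma$, so it is connected by Lemma 5(b). These sets intersect, and their union is $X_\alpha$. Since $d_\alpha\in M$, it follows that $z_m$ lies on one side of $d_\alpha$ and $X_\alpha$ on the other.

Suppose $d_\alpha=d_\beta$. The sets $X_\alpha$ and $X_\beta$ share $h_r$, so they lie on the same side. Hence

$$(z_m,\ X_\alpha\cup X_\beta)=\big(z_m,\ D_m-(\alpha\cap\beta)\big)\in M .$$

By Lemma 14, $\alpha\cap\beta$ meets every clause $p_i\vee\neg p_i$, so $\alpha=\beta$. The chain therefore contains $2^m$ distinct statements. □

## 6. REMARKS

1. The axioms H₀, H₁, H₂, H₃ each differ from the next by one premise. Their membership problems are, in that order, polynomial, coNP-complete, PSPACE-complete and polynomial. Likewise the hard axiom $(*)$ lies strictly between C and W, which are both polynomial.

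2. The results have a probabilistic meaning. Every model is the exact set of marginal independencies of some distribution [GPP, M1]. Hence $\mathbf{cl}_{\mathcal A}(\Sigma)$ is the set of statements true in all distributions that satisfy $\Sigma$ and obey $\mathcal A$.

3. PSPACE-hardness holds for every system, in any number of letters, that implies H₂ and is implied by {H₂, W, B}. By Lemma 11, its closure of $\Sigma^+$ lies between two closures that agree on the target of Theorem 15.

4. The classification stops at four letters. Lemma 10 bounds the complexity of finite systems with more letters, but which of them are polynomial is left open.

## References

[AL] Aharoni, R., & N. Linial, "Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas," *Journal of Combinatorial Theory A* 43, 1986.

[G] Goode, J. B., "Some trivial considerations," *Journal of Symbolic Logic* 56, 1991.

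[GPP] Geiger, D., A. Paz & J. Pearl, "Axioms and algorithms for inferences involving probabilistic independence," *Information and Computation* 91, 1991.

[HKL] Hannula, M., J. Kontinen & S. Link, "On the interaction of functional and inclusion dependencies with independence atoms," arXiv:2101.02466.

[M1] Matúš, F., "Stochastic independence, algebraic independence and abstract connectedness," *Theoretical Computer Science* 134, 1994.

[M2] Matúš, F., "Lengths of semigraphoid inferences," *Annals of Mathematics and Artificial Intelligence* 35, 2002.

[NVG] Niepert, M., D. Van Gucht & M. Gyssens, "Logical and algorithmic properties of stable conditional independence," *International Journal of Approximate Reasoning* 51, 2010.

[P] Paz, A., "Membership algorithm for marginal independencies," UCLA Cognitive Systems Laboratory, Technical Report CSD-880095 (R-117), 1988.

[PS] Ponce Carrión, F., & S. Sullivant, "Marginal independence and partial set partitions," arXiv:2402.16292.

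[SM] Stockmeyer, L. J., & A. R. Meyer, "Word problems requiring exponential time," *Proceedings of the 5th ACM Symposium on Theory of Computing*, 1973.

[U] Urquhart, A., "Hard examples for resolution," *Journal of the ACM* 34, 1987.
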